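# Near-Optimal Randomized Selection of k Sensors for Predicting the Average

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to predict the average of $n$ sensor readings by sampling at most $k$ of them at random. An adversary chooses the readings, subject to a known metric that bounds their pairwise differences. Das and Kempe showed that deterministic selection is the $k$-median problem, and left randomized selection open.

We give a polynomial-time algorithm for every metric and every $k$. It computes a distribution over sets of at most $k$ sensors, and predicts with a weighted sum of their readings. Its worst-case root-mean-square error is within a factor $O(\sqrt{\log n})$ of the best worst-case expected error achievable with the same $k$ samples, even by adaptive algorithms with nonlinear predictions. The factor is constant for metrics of bounded doubling dimension, and for trees, planar graphs and graphs excluding a fixed minor. It is also constant on every metric when readings are Euclidean vectors of dimension $\Omega(\log n)$.

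For scalar readings on general metrics, we show that the root-mean-square error of randomized weighted sums cannot always be within a constant factor of optimal.

## 1 Introduction

A sensor network with a limited energy budget must estimate aggregates from a few measurements. Das and Kempe [8] proposed a worst-case model for this task: the readings at sensors $i$ and $j$ differ by at most a known distance $d(i,j)$, and are otherwise arbitrary. They proved that the best fixed set of $k$ sensors for predicting the average is an optimal $k$-median.

Against a fixed set, the adversary can make all unobserved readings deviate in the same direction. Random sampling lets the deviations cancel. On a densely covered unit interval, it reduces the error from order $k^{-1}$ to order $k^{-3/2}$ [3]. Das and Kempe therefore asked how to choose a good random set. They later gave an approximation scheme for one sample in metrics of bounded doubling dimension, and named the tradeoff between samples and error as the eventual goal [9].

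The general problem has three difficulties. An algorithm is a distribution over exponentially many sets. The optimum may sample adaptively and predict nonlinearly. Finally, one more sample can reduce the optimal error by an unbounded factor, for instance when the sensors form $k+1$ tight, distant clusters. A guarantee that uses $O(k)$ samples, or even $k+1$, thus gives no approximation for budget $k$.

Our main contribution is an approximation algorithm that never exceeds the budget. It samples non-adaptively and outputs a weighted sum. Compared with all randomized algorithms using $k$ samples, the one distribution it computes has the following guarantees (Theorem 2.3):

1. On every metric, it is an $O(\sqrt{\log n})$-approximation.
2. On metrics with padded decompositions of parameter $\beta$, it is an $O(\beta^2)$-approximation. This is a constant for the line, the plane, three-dimensional space, trees and planar graphs.
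3. For readings in $\mathbb R^m$, it is an $O(\sqrt{1+(\log n)/m})$-approximation on every metric.

The same factors bound what adaptivity and nonlinear prediction can gain at an unchanged budget. For scalar readings on general metrics, we show that the gain in root-mean-square error from nonlinear prediction is unbounded (Theorem 5.2).

By the minimax theorem, our task reduces to choosing $k$ sensors for one *known* assignment of vectors. In Section 3, we spend one sample on each of several clusters, and treat the other sensors by subspace approximation. We show that three inequalities suffice to meet the budget. They bound all remaining costs by the number of samples left *after* paying for the clusters, which may be far smaller than $k$. Section 4 proves these inequalities by constructing adversaries, and Section 5 computes the distribution.

### 1.1 Related Work

The closest work is that of Das and Kempe [8, 9]. We know of no earlier approximation algorithm for their randomized problem with general $k$.

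Optimal rates for randomized integration on cubes go back to Bakhvalov [3]; see [11] for recent work on manifolds. Creutzig et al. [7] bound the error for Lipschitz functions on Banach spaces by quantization numbers. Axiotis et al. [2] combine clustering with importance sampling, and bound the error in terms of the clustering cost. These results do not approximate the optimum of a given instance at a given budget. Chen et al. [6] use semidefinite programming to design linear estimators when the sampling distribution is given. For convex classes in general, adaptivity can greatly help randomized algorithms [15].

We use several known ideas.

- Our choice of centers follows Mettu and Plaxton [19]. Removing surplus centers is also the theme of Li and Svensson's work on $k$-median [18].
- The subspace relaxation is that of Lerman et al. [16], and the determinant argument is a variant of Lewis's [17].
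- Squaring a kernel to obtain quadrature lower bounds is due to Vybíral [23] and Hinrichs et al. [13].
- Section 4.2 combines Gaussian rounding [20] with the analysis of adaptive sampling under Gaussian priors [24].
- Section 4.3 uses Bakhvalov's random signs, and an average-distortion argument from [21, 4].
- Our use of the ellipsoid method follows Carr and Vempala [5].

## 2 Preliminaries and Notation

The sensors $\{1,\dots,n\}$ carry a metric $d$ and weights $\mu_i>0$ summing to 1. The budget satisfies $1\le k<n$. An *assignment* $\mathbf x$ gives each sensor a reading $x_i$ in a Euclidean space, with norm $|\cdot|$. For matrix-valued readings, this is the Frobenius norm. The average is $f(\mathbf x)=\sum_i\mu_ix_i$. The model of [8] has scalar readings and $\mu_i=1/n$.

An assignment is *$b$-valid* if $|x_i-x_j|\le b\,d(i,j)$ for all $i,j$, and *valid* if it is 1-valid. An algorithm samples at most $k$ sensors on every run, possibly adaptively and at random, and outputs a prediction $\tilde f$. We write
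$$\mathrm{OPT}_m=\inf_{\text{algorithms}}\ \sup_{\mathbf x\text{ valid in }\mathbb R^m}\ \mathbb E\,|\tilde f-f(\mathbf x)|.$$
Clearly, $\mathrm{OPT}_m\ge\mathrm{OPT}_1$.

**Definition 2.1 (Rules)** *A* rule *is a vector $\mathbf w\in\mathbb R^n$. Its* nodes *are the sensors with $w_i\ne0$, and it is a* $k$-rule *if it has at most $k$ nodes. Its error is $\mathrm{err}(\mathbf w,\mathbf x)=|\sum_i(\mu_i-w_i)x_i|$. Let $R(\mathbf v)$ be the least error of a $k$-rule on $\mathbf v$. Let $\Gamma=\Gamma(d)$ be the supremum of $R(\mathbf v)$ over valid assignments of all finite dimensions.*

Let $\delta>0$ and $\Delta$ be the smallest and largest distances between distinct sensors. The assignment $v_i=\delta e_i/\sqrt2$ and the rule $e_1$ show that $\delta\mu_{\min}/\sqrt2\le\Gamma\le\Delta$. "Polynomial time" means polynomially many real arithmetic operations and eigendecompositions, in $n$ and $\log(\Delta/(\delta\mu_{\min}))$. Balls $B(i,r)$ are closed, and all constants hidden in $O(\cdot)$ are absolute.

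**Definition 2.2 (Decomposable)** *For $\beta\ge1$, a metric is* $\beta$-decomposable *if for every $r>0$ it has a random partition into parts of diameter at most $r$, such that each sensor is padded with probability at least $1/2$. Here, $i$ is* padded *if $B(i,r/\beta)$ lies in one part.*

Metrics of doubling dimension $q$ have $\beta=O(1+q)$ [10]. Subsets of weighted graphs excluding a fixed minor have $\beta$ bounded in terms of that minor [14, 22].

**Theorem 2.3** *Given $d$, $\mu$ and $k$, one can compute in polynomial time a distribution over $k$-rules with the following property. For every $m$, every valid $\mathbf x$ with readings in $\mathbb R^m$, and every $\beta$ such that $d$ is $\beta$-decomposable,*
$$\big(\mathbb E\,\mathrm{err}(\mathbf w,\mathbf x)^2\big)^{1/2}=O\Big(\min\Big\{\sqrt{1+\tfrac{\log n}{m}},\ \beta^2\Big\}\Big)\cdot\mathrm{OPT}_m .$$

We use the next two facts to check validity throughout.

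**Proposition 2.4** *(i) A sum or direct sum of $b$-valid assignments with disjoint supports is $2b$-valid.*

*(ii) Let $\chi$ be $(1/r)$-valid with values in $[0,1]$. Suppose that on the support of $\chi$, the assignment $\mathbf y$ is $b$-valid and $|y_i|\le b'r$. Then $\chi\mathbf y$ is $(b+b')$-valid.*

**Proof.** For (i), at most two summands affect any pair of sensors. For (ii), assume $\chi_i\ge\chi_j$, and write $\chi_iy_i-\chi_jy_j=\chi_j(y_i-y_j)+(\chi_i-\chi_j)y_i$. ■

Finally, if $E$ is symmetric and $\Pi$ is an orthogonal projection of rank at most $j$, Cauchy–Schwarz gives
$$\operatorname{tr}((I-\Pi)E)\le\sqrt{j+1}\,\big(\|E\|_F^2+(\operatorname{tr}E)^2\big)^{1/2}.\tag{1}$$

## 3 Selecting Sensors for a Known Assignment

In this section, we fix an assignment $\mathbf v$ and a metric $D$ with $|v_i-v_j|\le D(i,j)$. Balls and validity refer to $D$. We also fix parameters $L\ge1$ and $\varepsilon>0$.

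### 3.1 Centers and Cores

For a *scale* $\theta>0$, let $\Lambda=L\theta$ and
$$\rho_i=\min\{r>0:\ r\,\mu(B(i,r))\ge\theta\}.$$
Comparing balls shows that $|\rho_i-\rho_j|\le D(i,j)$, and that doubling $\theta$ at most doubles each $\rho_i$.

Scan the sensors by increasing $\rho_i$. Make $i$ a *center* if it is at distance more than $10\rho_i$ from all earlier centers.

**Proposition 3.1**

1. *Distinct centers satisfy $D(c,c')>10\max(\rho_c,\rho_{c'})$, so the balls $B(c,5\rho_c)$ are disjoint.*
2. *Each sensor $i$ has a center $c$ with $\rho_c\le\rho_i$ and $D(i,c)\le10\rho_i$.*
3. *If $c$ is a center and $i\in B(c,5\rho_c)$, then $\rho_i\ge\rho_c/2$.*

**Proof.** Parts 1 and 2 hold by construction. For part 3, let $c'$ be the center that part 2 gives for $i$. If $c'=c$, we are done. Otherwise, $10\rho_c<D(c,c')\le5\rho_c+10\rho_i$. ■

A center is *light* if $\rho_c\,\mu(B(c,4\rho_c))\le\Lambda$, and *heavy* otherwise. Let $\ell$ and $h$ be the numbers of light and heavy centers. A light center has an *inner ball* $B(c,2\rho_c)$ and a *core* $K_c=B(c,3\rho_c)$. Let $Y$ be the set of sensors outside all cores.

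For light $c$, let $\bar v_c$ be the $\mu$-weighted mean of $\mathbf v$ on $K_c$. For heavy $c$, let $\bar v_c=v_c$. Sampling one sensor from each core incurs variance
$$V=\sum_{c\text{ light}}\mu(K_c)\sum_{i\in K_c}\mu_i|v_i-\bar v_c|^2 .$$

These samples also help to predict the readings in $Y$. To account for this, let $P=(I+\sum_c\bar v_c\bar v_c^{\top}/\rho_c^2)^{-1/2}$, where the sum is over all centers. The ridge regression identity states that
$$|P\xi|^2=\min_{\mathbf a}\Big(\big|\xi-\sum_ca_c\bar v_c\big|^2+\sum_ca_c^2\rho_c^2\Big).\tag{2}$$
The assignment $y_i=Pv_i$ is valid. Taking $\mathbf a=e_c$ in (2) and using Proposition 3.1 gives
$$|y_i|\le14\rho_i\ \text{ for all }i,\qquad |y_i|\le7\rho_c\ \text{ for }i\in K_c.\tag{3}$$
We measure the remaining difficulty of $Y$ by a minimum over linear subspaces $U$:
$$J=\min_U\Big(\dim U+\frac1\Lambda\sum_{i\in Y}\mu_i\operatorname{dist}(y_i,U)\Big).$$

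### 3.2 A Rule for One Scale

We use a theorem of Guruswami and Sinop [12]. For any matrix and any $r$, one can find in polynomial time at most $2r$ columns such that projecting onto their span has squared Frobenius error at most twice that of the best rank-$r$ approximation.

**Lemma 3.2** *One can compute in polynomial time a rule $\mathbf w$, supported on one sensor $p_c$ from each core and at most $h+15J$ sensors of $Y$, such that*
$$\mathrm{err}(\mathbf w,\mathbf v)^2=O(J\Lambda^2+V),\qquad\sum_{c\text{ light}}(w_{p_c}-\mu(K_c))^2\rho_c^2=O(J\Lambda^2).$$

**Proof.** We first find weights $\mathbf w'$ on at most $15J$ sensors of $Y$ with
$$\Big|\sum_{i\in Y}(\mu_i-w'_i)y_i\Big|^2\le20J\Lambda^2.\tag{4}$$
If $\sum_Y\mu_i|y_i|\le\Lambda$, then this sum equals $J\Lambda$, and $\mathbf w'=0$ works.

Otherwise, $J\ge1$. Minimize the convex function $\operatorname{tr}(I-A)+\sum_Y\mu_i|Ay_i|/\Lambda$ over $0\preceq A\preceq I$, to additive accuracy 1. Projections are feasible, so the value found is at most $2J$. Let $U$ be spanned by the eigenvectors of $A$ with eigenvalue below $1/2$. Then $\dim U\le2\operatorname{tr}(I-A)$ and $\operatorname{dist}(y_i,U)\le2|Ay_i|$. Hence, writing $W=\sum_Y\mu_i\operatorname{dist}(y_i,U)$, we have $r:=\lceil\dim U+W/\Lambda\rceil\le5J$.

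Choose positive probabilities $q_i$ on $Y$ with $2Wq_i\ge\mu_i\operatorname{dist}(y_i,U)$. The columns $\mu_iy_i/\sqrt{q_i}$ have total squared distance at most $2W^2$ from $U$. By [12], we find at most $2r$ of them whose span $U'$ has total squared distance at most $4W^2$.

Estimate $\sum_Y\mu_iy_i$ by the mean of $r$ independent draws of $\mu_iy_i/q_i$, where $i$ has law $q$. The error orthogonal to $U'$ has expected square at most $4W^2/r\le4r\Lambda^2$. The error in $U'$ can be cancelled by weights on the selected columns. This proves (4) with at most $3r$ nodes.

Now let $\xi=\sum_Y(\mu_i-w'_i)v_i$, and let $\mathbf a$ attain the minimum in (2). By (4), this minimum is at most $20J\Lambda^2$. Add weight $a_c$ at each heavy center $c$. For each light $c$, independently draw $p_c\in K_c$ proportionally to $\mu$, and give it weight $\mu(K_c)+a_c$. The error vector is
$$\Big(\xi-\sum_ca_c\bar v_c\Big)+\sum_{c\text{ light}}(\mu(K_c)+a_c)(\bar v_c-v_{p_c}).$$
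Since $v_{p_c}$ has variance at most $9\rho_c^2$, the expected squared error is at most $2V+18|P\xi|^2$. Both random steps are derandomized by conditional expectations. ■

### 3.3 Meeting the Budget

At scale $\theta$, write
$$\tau=\varepsilon^2/\theta^2,\qquad s=k-\ell,\qquad T=s+2\tau+1.$$
Here, $s$ counts the samples left after paying for the cores, and may be negative. Informally, $\tau$ is the number of cores that a rule with error $\varepsilon$ can skip.

**Definition 3.3 (Admissible)** *For $\gamma\ge L$, the parameters are* $\gamma$-admissible *if at every scale*

- (A1) $\ell\le k+\tau$,
- (A2) $h+15J\le T/4$,
- (A3) $V\le\gamma^2T\theta^2$.

Notice that (A1) implies $T\ge\tau+1$.

**Theorem 3.4** *If the parameters are $\gamma$-admissible, one can compute in polynomial time a $k$-rule with error $O(\gamma\varepsilon)$ on $\mathbf v$.*

**Proof.** We start at the scale with $\tau=k$, and repeatedly double $\theta$. We maintain the invariant that $\tau\ge1/4$ and $s\le56\tau$, which holds initially. It implies $T\le62\tau$, so the rule of Lemma 3.2 has error $O(\gamma\varepsilon)$.

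By (A2), that rule is supported on a set of at most $k+e$ sensors that includes all the $p_c$, where
$$e=\lfloor\ell+T/4\rfloor-k=\lfloor(2\tau+1-3s)/4\rfloor .$$
If $e\le0$, we stop. This happens whenever $\tau<1$, because then $s\ge0$ by (A1) and integrality. It also happens whenever $s\ge\tau$. So assume that $\tau\ge1$, $|s|\le\tau$ and $0<e\le3\tau/2$.

Call a light center $c$ *crowded* if another light center $c'$ lies within distance $40\rho_c$, and fix such a *partner* $c'$. Proposition 3.1 gives $\rho_{c'}<4\rho_c$, so $D(p_c,p_{c'})\le55\rho_c$.

*Case 1: at least $9\tau$ centers are crowded.* The partner graph has out-degree at most one, so it can be 3-colored greedily. Take a set $F$ of $2e$ crowded centers of one color. No partner of a member of $F$ is in $F$.

For each $c\in F$, we either move the weight $w_{p_c}$ to $p_{c'}$, or make the opposite change. This changes the prediction by $\sum_F\pm w_{p_c}(v_{p_c}-v_{p_{c'}})$. Choose each sign so that its term has a nonpositive inner product with the preceding sum. Since $\mu(K_c)\rho_c\le\Lambda$, the squared change is then at most
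$$55^2\sum_{c\in F}w_{p_c}^2\rho_c^2=O((e+J)\Lambda^2)=O(\gamma^2\varepsilon^2).$$
Reversing all signs preserves this bound. One of the two sign patterns sets at least $e$ of the weights $w_{p_c}$ to zero. It gives a $k$-rule, and we stop.

*Case 2: fewer than $9\tau$ centers are crowded.* Then at least $k-10\tau$ light centers are not crowded. Double $\theta$, and mark the new quantities with a star, so $\tau^*=\tau/4\ge1/4$.

Each uncrowded $c$ has a new center within distance $10\rho^*_c\le20\rho_c$. These new centers are distinct, since two uncrowded centers are more than $40$ times the larger radius apart. Thus $\ell^*+h^*\ge k-40\tau^*$. By (A2),
$$s^*\le40\tau^*+h^*\le40\tau^*+(s^*+6\tau^*)/4 .$$
Hence $s^*\le56\tau^*$, and the invariant is preserved. The process stops after $O(1+\log k)$ scales. ■

## 4 Characterizing Optimal Algorithms

We now take the adversary's side. We first establish admissibility with $\varepsilon=O(\Gamma)$, and then compare $\Gamma$ with the error of arbitrary algorithms.

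For a light center $c$, define
$$\phi_c(i)=(2\rho_c-D(i,c))_+,\qquad\chi_{c,t}(i)=\min\{1,(t+1-D(i,c)/\rho_c)_+\},\qquad\chi_c=\chi_{c,3}.$$
The bump $\phi_c$ is supported in the inner ball, and $f(\phi_c)\ge\theta$. The cutoff $\chi_c$ equals 1 on the core. We call its support the *block* of $c$. Blocks are disjoint, lie in $B(c,4\rho_c)$, and satisfy
$$\theta\le\rho_cf(\chi_c)\le\Lambda.\tag{5}$$
Let $\pi_c$ be the distribution proportional to $\mu_i\chi_c(i)$.

### 4.1 High-Dimensional Readings

In this subsection, $D(i,j)=|v_i-v_j|$, where the $v_i$ are distinct. We set $\eta=1/250$ and $L=96/\eta$.

**Theorem 4.1** *There are absolute constants $C_1$ and $\gamma$ such that the parameters are $\gamma$-admissible whenever $\varepsilon\ge C_1\Gamma(D)$.*

For an assignment $\mathbf z$ and weights $0\le\nu\le\mu$, let
$$M(\mathbf z,\nu)=\sum_{i:\,z_i\ne0}\nu_i\,z_iz_i^\top/|z_i| .$$
We call $(\mathbf z,\nu)$ a *witness* if $\mathbf z$ is 17-valid and vanishes on all inner balls, $|z_i|\le14\rho_i$ for all $i$, and $M(\mathbf z,\nu)\preceq\Lambda I$. Its *size* is $\operatorname{tr}M(\mathbf z,\nu)/\Lambda$. We first prove two lemmas about witnesses.

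**Lemma 4.2** *There is a witness of size $h$, and one of size at least $J/2$.*

**Proof.** For the first, take $z_i=\sum_{c\text{ heavy}}(5\rho_c-D(i,c))_+e_c$. By Proposition 3.1, it is 2-valid, vanishes on the inner balls, and has $|z_i|\le10\rho_i$. The matrix $M(\mathbf z,\mu)$ is diagonal, with $h$ entries exceeding $\Lambda$. Scale $\mu$ down on each ball so that they equal $\Lambda$.

For the second, minimize $\sum_Y\mu_i|Ay_i|/\Lambda-\log|\det A|$ over matrices of operator norm at most 1. A nonsingular minimizer exists by compactness. By polar decomposition, we may take it to be positive definite. Let $\nu$ be $\mu$ restricted to $Y$, and let $M=M(A\mathbf y,\nu)$.

For a unit vector $u$, the matrices $(I-tuu^\top)A$ are feasible for small $t\ge0$. Differentiating at $t=0$ gives $u^\top Mu\le\Lambda$.

Let $\Pi$ project onto the span $U$ of the eigenvectors of $A$ with eigenvalue below 1. The matrices $(I+t\Pi)A$ are also feasible for small $t\ge0$, which gives $\dim U\le\operatorname{tr}(\Pi M)/\Lambda$. Moreover, $\operatorname{dist}(y_i,U)\le|Ay_i|$. Therefore, $J\le2\operatorname{tr}M/\Lambda$.

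Finally, let $\mathbf z=(1-\sum_{c\text{ light}}\chi_{c,2})A\mathbf y$. It agrees with $A\mathbf y$ on $Y$ and vanishes on the inner balls. By (3) and Proposition 2.4, it is 17-valid and $|z_i|\le14\rho_i$. ■

The next lemma spreads a witness over many more directions, at the cost of a constant factor in validity.

**Lemma 4.3** *For every witness $(\mathbf z,\nu)$ of size $N$, there is an $O(1)$-valid $\mathbf z'$ with $|z'_i|=|z_i|$ for all $i$, and $\|M(\mathbf z',\nu)\|_F^2\le\eta N\Lambda^2$.*

**Proof.** Let $a_i=|z_i|$. On the support of $\mathbf z$, define
$$\kappa_{ij}=\frac{2a_ia_j}{a_i^2+a_j^2+D(i,j)^2}=2a_ia_j\int_0^\infty e^{-ta_i^2}e^{-ta_j^2}e^{-t|v_i-v_j|^2}\,dt .$$
Gaussian kernels are positive semidefinite, so $\kappa$ is as well. Its entries lie in $(0,1]$, and its diagonal is 1.

Fix an integer $q$ with $(256/257)^q\le\eta/2$. By the Schur product theorem, there are unit vectors $\psi_i$ with $\langle\psi_i,\psi_j\rangle=\kappa_{ij}^q$. Let $z'_i=z_i\otimes\psi_i$, and $z_i'=0$ off the support. For $i,j$ in the support,
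$$|z'_i-z'_j|^2\le|z_i-z_j|^2+2qa_ia_j(1-\kappa_{ij})\le|z_i-z_j|^2+q\big((a_i-a_j)^2+D(i,j)^2\big).$$
All other distances are unchanged, so $\mathbf z'$ is $O(1)$-valid. Next,
$$\|M(\mathbf z',\nu)\|_F^2=\sum_{i,j}\nu_i\nu_j\frac{\langle z_i,z_j\rangle^2}{a_ia_j}\kappa_{ij}^{2q}.$$

Fix $i$. The sensors $j$ with $D(i,j)\le a_i/16$ have $a_j\le3a_i$. Their total weight is below $16\theta/a_i$, because $a_i/16<\rho_i$. They contribute at most $48\theta\,\nu_ia_i=\eta\Lambda\nu_ia_i/2$.

All other $j$ have $\kappa_{ij}^2\le256/257$, by the AM–GM inequality. They contribute at most $\frac\eta2\nu_i\,z_i^\top M(\mathbf z,\nu)z_i/a_i\le\eta\Lambda\nu_ia_i/2$. The lemma follows, since $\sum_i\nu_ia_i=N\Lambda$. ■

**Proof of Theorem 4.1.** Fix a scale. On the block of $c$, let $u_i=(v_i-\mathbb E_{\pi_c}v)/\rho_c$, so $|u_i|\le8$. Form the direct sum of the following assignments:

1. The bumps $\phi_c$, each in its own coordinate.
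2. For each of the two witnesses of Lemma 4.2, the assignment $(z'_iz_i'^\top/|z'_i|,\ |z'_i|)$, with $\mathbf z'$ from Lemma 4.3. It is zero where $z_i'=0$.
3. For each block, the assignment $\rho_c\chi_c(i)\,(1,u_i,u_iu_i^\top)$, in its own coordinates.
4. The scalar assignment $\sum_c\rho_c\chi_c(i)|u_i|^2$.

Each item is $O(1)$-valid. For item 2, two vectors of lengths $a,b$ at angle $\alpha$ are mapped to squared distance $2(a-b)^2+2ab\sin^2\alpha$. This is at most twice their original squared distance. The other items follow from Proposition 2.4.

The direct sum is thus $C_1$-valid for an absolute constant $C_1$. By the definition of $\Gamma(D)$, a single $k$-rule $\mathbf w$ has error at most $\varepsilon=\sqrt\tau\,\theta$ on every item.

*(A1).* Each inner ball without a node contributes at least $\theta^2$ to the squared error on item 1. So at least $\ell-\tau$ inner balls contain a node, which proves (A1). *Mark* one node in each of them. At most $s+\tau\le T-1$ nodes are unmarked.

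*(A2).* Consider either witness, of size $N$, and let $M'=M(\mathbf z',\nu)$. Let $\Pi$ project onto the span of the $z'_i$ at the nodes. Its rank is at most $T-1$, because $\mathbf z'$ vanishes at marked nodes.

Let $E=\sum_i(\mu_i-w_i)z'_iz_i'^\top/|z'_i|$. Since $I-\Pi$ annihilates the $z_i'$ at the nodes and $\nu\le\mu$, we have $\operatorname{tr}((I-\Pi)M')\le\operatorname{tr}((I-\Pi)E)$. By (1) and item 2, this is at most $\sqrt T\varepsilon\le T\theta$. Also, $\operatorname{tr}(\Pi M')\le\sqrt T\|M'\|_F$. Hence
$$N\Lambda=\operatorname{tr}M'\le T\theta+\Lambda\sqrt{\eta TN}\le T\theta+\Lambda(N+\eta T)/2,$$
which gives $N\le2\eta T$. Therefore, $h+15J\le62\eta T\le T/4$.

*(A3).* Let $M_c$ be the average of $\rho_c\chi_c(i)u_iu_i^\top$, and let $Q_c$ be its prediction under $\mathbf w$. A mean minimizes the sum of squared distances, so (5) gives
$$V\le\Lambda\sum_c\operatorname{tr}M_c,\qquad\operatorname{tr}M_c\le64\Lambda .$$
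By item 4, $\sum_c\operatorname{tr}M_c\le\varepsilon+\sum_c\operatorname{tr}Q_c$. Let $\varepsilon_c$ be the error on the coordinates of block $c$ in item 3, so $\sum_c\varepsilon_c^2\le\tau\theta^2$.

Call a block *good* if it has exactly one node $i$ and $\varepsilon_c\le\theta/2$. The first component of item 3 then gives $a:=w_i\rho_c\chi_c(i)\ge\theta/2$. The second has average zero, so $a|u_i|\le\varepsilon_c$. Thus $\operatorname{tr}Q_c=a|u_i|^2\le2\varepsilon_c^2/\theta$, and good blocks contribute at most $2\tau\theta$ in total.

Any other block has $\varepsilon_c>\theta/2$ or contains an unmarked node. So there are $O(T)$ such blocks, and they contain $O(T)$ nodes. If one has $n_c$ nodes, then $Q_c$ has rank at most $n_c$. Projecting onto its range gives $\operatorname{tr}Q_c\le\operatorname{tr}M_c+\sqrt{n_c}\,\varepsilon_c$. By Cauchy–Schwarz, these blocks contribute $O(T\Lambda)$. Altogether, $V=O(T\Lambda^2)$. ■

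### 4.2 General Metrics

**Theorem 4.4** *For every metric and every $m$, $\ \Gamma\le64\sqrt{1+(2+\log_2n)/m}\cdot\mathrm{OPT}_m$.*

**Proof.** Let $\mathbf v$ be valid, $p=2+\log_2n$ and $b=4\sqrt{m+p}$. The adversary plays $x_i=\Xi v_i/b$, where $\Xi$ is a standard Gaussian matrix with $m$ rows. A standard Gaussian $g\in\mathbb R^m$ has $\mathbb E|g|^p\le(m+p)^{p/2}$, so $\Pr[|g|>b]\le4^{-p}=1/(16n^2)$. Thus $\mathbf x$ is valid with probability at least $15/16$.

Fix the algorithm's coins, and extend it arbitrarily to invalid inputs. By induction over the samples, conditionally on the observations, $\Xi$ remains standard Gaussian on the orthogonal complement of the sampled $v_i$. So $f(\mathbf x)$ is conditionally Gaussian with covariance $(r/b)^2I$. Here, $r\ge R(\mathbf v)$ is the distance from $f(\mathbf v)$ to the span of the sampled $v_i$.

Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. The Paley–Zygmund inequality gives $\Pr[|g|^2\ge m/4]\ge3/16$. Hence, with probability at least $1/8$, the input is valid and the error is at least $R(\mathbf v)\sqrt m/(2b)$. Averaging over the coins gives $\mathrm{OPT}_m\ge R(\mathbf v)\sqrt m/(16b)$. ■

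### 4.3 Decomposable Metrics

The logarithm in Theorem 4.4 comes from Gaussian tails. For decomposable metrics, we avoid it by proving admissibility directly, with bounded scalar adversaries.

**Theorem 4.5** *If $d$ is $\beta$-decomposable, then $\Gamma=O(\beta^2)\cdot\mathrm{OPT}_1$.*

We need an average-distortion bound in the style of [21, 4], and include its proof.

**Lemma 4.6** *Let $d$ be $\beta$-decomposable, and let $\pi$ be a distribution on the sensors. Let $\sigma^2=\mathbb E\,d(i,j)^2$ for independent $i,j\sim\pi$. Then some valid scalar assignment $\mathbf g$ has $\operatorname{Var}_\pi\mathbf g=\Omega(\sigma^2/\beta^2)$.*

**Proof.** Suppose that some ball $B(j,\sigma/4)$ has probability at least $1/10$. Let $g_i=d(i,j)$, so $\mathbb Eg^2\ge\sigma^2/4$. If $\mathbb Eg\le3\sigma/8$, the variance is at least $7\sigma^2/64$. Otherwise, it is at least $(\sigma/8)^2/10$.

If there is no such ball, take a partition of diameter at most $\sigma/4$ whose padded sensors have probability at least $1/2$. Each part has probability below $1/10$. We can thus split the parts into two families, whose padded sensors each have probability at least $1/5$. These two sets of padded sensors are at distance at least $\sigma/(4\beta)$. Let $\mathbf g$ be the distance to the first. ■

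**Proof of Theorem 4.5.** Fix a valid $\mathbf v$. Take $D=d$, $L=60000\beta$ and $\varepsilon=C_2\mathrm{OPT}_1$ for a large absolute constant $C_2$. Theorem 4.4 shows that $\varepsilon>0$. By Theorem 3.4, it suffices to prove $O(\beta^2)$-admissibility. Fix a scale.

We use the following observation twice. Given a distribution over $O(1)$-valid scalar assignments, some deterministic algorithm has average error $O(\mathrm{OPT}_1)$. Condition on its observations, and on any additional information that we choose to reveal. Suppose that $f(\mathbf x)$ is then a constant plus independent symmetric terms, each two-valued or uniform, of total variance $Z$. Their sum has fourth moment at most $3Z^2$. By symmetry and Hölder's inequality, the conditional expected error is at least $\sqrt{Z/3}$. For large $C_2$, Markov's inequality therefore gives
$$\Pr[Z\le\tau\theta^2]\ge3/4.\tag{6}$$

*(A1).* Consider $N$ disjointly supported 2-valid assignments, each with average at least $\theta$. Add them with independent random signs, and reveal a sign when its support is sampled. Then $Z\ge(N-k)\theta^2$, so (6) gives
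$$N\le k+\tau.\tag{7}$$
Applied to the bumps $\phi_c$, this proves (A1).

*(A2).* Let $W=\sum_Y\mu_i\rho_i$ and $Y_t=\{i\in Y:2^t\le\rho_i<2^{t+1}\}$. Keep either the even or the odd $t$, whichever account for at least half of $W$. For each such $t$, take a partition of diameter at most $2^t/4$ that pads at least half the weight of $Y_t$.

For each part containing padded sensors of $Y_t$, let $C$ be the set of those sensors, and form the bump $(2^t/(4\beta)-d(\cdot,C))_+$. It is supported within the part. Its average is below $\theta$, because $2^t/4<\rho_i$ for $i\in C$. The averages of all these bumps sum to at least $W/(32\beta)$.

Their supports are disjoint. Indeed, for $t'\ge t+2$, the sets $Y_t$ and $Y_{t'}$ are more than $2^{t'-1}$ apart, since $|\rho_i-\rho_j|\le d(i,j)$. The supports also avoid the inner balls. For $i\in Y$ and light $c$, we have $d(i,c)>3\rho_c$ and $\rho_i\le\rho_c+d(i,c)$, so $d(i,c)-2\rho_c>\rho_i/4$.

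Add up these bumps into groups with averages in $[\theta,2\theta)$, discarding a remainder below $\theta$. Applying (7) to the groups together with the $\phi_c$ shows that there are at most $s+\tau$ groups. Hence $W\le64\beta T\theta$.

By (3), $J\le14W/\Lambda$. By Proposition 3.1, the ball $B(c,4\rho_c)$ of each heavy center lies in $Y$ and contributes at least $\Lambda/2$ to $W$. Therefore, $h+15J\le212W/\Lambda\le T/4$.

*(A3).* For each block, take $\mathbf g$ from Lemma 4.6 for $\pi_c$, and let $u_i=(g_i-\mathbb E_{\pi_c}g)/\rho_c\in[-8,8]$ on the block. The variance of $\mathbf v$ under $\pi_c$ is at most $\sigma^2/2$, so (5) gives
$$V=O(\beta^2\Lambda\Phi),\qquad\text{where }\Phi=\sum_c\sum_i\mu_i\rho_c\chi_c(i)u_i^2 .$$
We will show that $\Phi=O(T\Lambda)$, which yields $V=O(\beta^4T\theta^2)$. The idea is that an algorithm must sample where $|u_i|$ is large to detect bumps placed there. Each such sample, however, leaves uncertainty about the average of its block.

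For $\lambda\in\{8,4,2,\dots\}$, define the $O(1)$-valid bump
$$\phi_{c,\lambda}(i)=\rho_c\chi_c(i)\,\big(\min\{|u_i|-\lambda/4,\ 2\lambda-|u_i|\}\big)_+ .$$
Its average is at most $\lambda\Lambda$. The last factor is at least $\lambda/4$ when $\lambda/2<|u_i|\le\lambda$, so $\sum_{c,\lambda}\lambda f(\phi_{c,\lambda})\ge\Phi/4$. Keep every third value of $\lambda$, in a way that retains at least a third of this sum. The remaining bumps have disjoint supports.

For each $\lambda$, add up the bumps into *groups* $\phi_G$ with averages in $[\lambda\Lambda,2\lambda\Lambda)$, discarding a remainder below $\lambda\Lambda$. Let $H$ be the sum of $\lambda^2$ over all groups. Then $\Phi=O((H+1)\Lambda)$, and it remains to prove $H=O(T)$.

The adversary plays the $O(1)$-valid assignment
$$x_i=\sum_c\rho_c\chi_c(i)(\xi_c+\sigma_cu_i)+\sum_G\sigma_G\phi_G(i).$$
The $\xi_c$ are uniform on $[-16,16]$, the $\sigma_c$ and $\sigma_G$ are uniform signs, and all are independent. The term for block $c$ has average $\rho_cf(\chi_c)\,\xi_c$.

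When sensor $i$ is sampled, we reveal the following information, which determines $x_i$:

- the sign $\sigma_G$, if $\phi_G(i)>0$;
- the value $t_c=\xi_c+\sigma_cu_i$, if $i$ is the first sample in block $c$;
- both $\xi_c$ and $\sigma_c$, if $i$ is a later sample in block $c$.

Each revealed item depends on one block or one group, and is selected using only earlier items. Blocks and groups therefore remain conditionally independent.

Let $X$ be the number of unsampled blocks. There are at most $s+X\le T+X$ later samples. Let $S$ be the sum of $u_i^2$ over all first samples, and $S'$ the sum over those with $|t_c|\le8$. Three kinds of terms contribute to $Z$:

- An unsampled block contributes at least $\theta^2$.
- A block sampled once, at $i$, with $|t_c|\le8$ contributes at least $u_i^2\theta^2$. This is because both values of $\sigma_c$ remain equally likely.
- An unrevealed group contributes at least $\lambda^2\theta^2$.

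A sample at $i$ reveals at most one group, and that group has $\lambda\le\min(4|u_i|,8)$. Thus
$$Z/\theta^2\ge\max\{X,\ \ S'-64(T+X),\ \ H-16S-64(T+X)\}.$$
By (6), with probability at least $3/4$ we have $S'\le129T$ and $H\le16S+129T$.

Given the past, each first sample has $|t_c|\le8$ with probability exactly $1/2$. Since $(1+e^{-a})/2\le e^{-a/4}$ for $a\in[0,1]$, induction over the samples gives $\mathbb E\exp((S/4-S')/64)\le1$. So $S\le4S'+256$ with probability at least $1-1/e$.

The two events intersect, and $H$ is not random. Hence $H=O(T)$. ■

## 5 The Approximation Algorithm

### 5.1 Computing the Distribution

**Theorem 5.1** *One can compute in polynomial time a distribution over $k$-rules such that $\mathbb E\,\mathrm{err}(\mathbf w,\mathbf x)^2=O(\Gamma^2)$ for all valid $\mathbf x$ of every dimension.*

**Proof.** We first describe a subroutine. Given a valid $\mathbf v$ with $v_1=0$, let $v'_i=(v_i,\Delta,\delta e_i)$ and $D(i,j)=|v'_i-v'_j|$. Then $D\le\sqrt3\,d$, so $\Gamma(D)\le\sqrt3\,\Gamma$.

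Run the procedure of Theorem 3.4 on $\mathbf v'$, with $L$ as in Section 4.1, for every power of two $\varepsilon\in[C_1\delta\mu_{\min},4C_1\Delta]$. Abandon any run that reaches $\tau<1/4$, and keep the best $k$-rule $\mathbf w$ found. By Theorem 4.1, its error on $\mathbf v'$ is $O(\Gamma)$.

The added coordinates ensure that $|1-\sum_iw_i|=O(\Gamma/\Delta)$ and $|\mathbf w-\mu|=O(\Gamma/\delta)$. Adjust the weight of one node (or of any sensor, if $\mathbf w=0$) so that the weights sum to 1. The result is a $k$-rule with error at most $C\Gamma$ on $\mathbf v$, for an absolute constant $C$.

The error of such a rule is invariant under translating the readings, so we may always assume $x_1=0$. Its squared error is then a nonzero linear function $q_{\mathbf w}(G)$ of the Gram matrix $G$ of $x_2,\dots,x_n$.

Gram matrices of valid assignments form a convex set $\mathcal G$ of dimension $N=\binom n2$, defined by positive semidefiniteness and $N$ linear constraints. It contains the ball of radius $\delta^2/8$ around $\delta^2I/4$, and lies in a ball of radius $n\Delta^2$. Run the ellipsoid method from the latter ball. At each center $G$, proceed as follows:

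- If $G\notin\mathcal G$, cut with a violated constraint.
- Otherwise, factor $G$, apply the subroutine, and add its rule $\mathbf w$ to a list $\mathcal W$. Keep the half-space $\{G':q_{\mathbf w}(G')\ge q_{\mathbf w}(G)\}$.

After polynomially many steps, the volume is below $2^{-N}\operatorname{vol}\mathcal G$.

Suppose that some $G_0\in\mathcal G$ had $q_{\mathbf w}(G_0)\ge2C^2\Gamma^2$ for all $\mathbf w\in\mathcal W$. Since $q_{\mathbf w}\ge0$ on $\mathcal G$, the set $(G_0+\mathcal G)/2$ would survive every cut. This contradicts the volume bound.

By the minimax theorem, some distribution on $\mathcal W$ thus has $\max_{G\in\mathcal G}\mathbb E\,q_{\mathbf w}(G)\le2C^2\Gamma^2$. Minimizing this maximum is a semidefinite program of polynomial size, which we solve to additive accuracy $\delta^2\mu_{\min}^2$. ■

Theorem 2.3 follows from Theorems 5.1, 4.4 and 4.5, together with $\mathrm{OPT}_1\le\mathrm{OPT}_m$.

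### 5.2 A Limit of Weighted Sums

For scalar readings, the factor in Theorem 2.3 cannot be replaced by an absolute constant, regardless of running time.

We use a theorem of Austin [1, Theorem 1.1]. For every $\alpha>0$, there is a $p$ such that for all $N$, every 1-Lipschitz function on $([-1,1]^N,\ell_\infty)$ is within $\alpha^2$ of its conditional expectation on some set of at most $p$ coordinates. The distance is in $L_1$ of the uniform probability measure.

**Theorem 5.2** *For every $\alpha\in(0,1)$ and all sufficiently large $k$, there is a metric, with uniform $\mu$ and scalar readings, on which:*

1. *Every distribution over $k$-rules has worst-case mean squared error at least $1/(512(k+1))$.*
2. *Some non-adaptive algorithm with $k$ samples has worst-case mean squared error $O(\alpha^2/k)$.*

**Proof.** Let $N=2k$ and $q=\lceil2/\alpha^2\rceil$. Cut $[-1,1]^N$ into $q^N$ equal cubes. Place a sensor at the center $z$ of each, and use the $\ell_\infty$ metric.

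For part 1, the adversary plays $|z|^2/(2N)$ with probability $1/2$. Otherwise, it plays $z_az_b/2$ for a uniformly random ordered pair $(a,b)$. All these assignments are valid. A $k$-rule has mean squared error $(\|E\|_F^2+(\operatorname{tr}E)^2)/(8N^2)$, where $E=\sum_z(\mu_z-w_z)zz^\top$.

Let $\Pi$ project onto the span of the nodes. Since $\sum_z\mu_zzz^\top\succeq I/4$, we have $\operatorname{tr}((I-\Pi)E)\ge k/4$. Inequality (1) gives the claim.

For part 2, sample one sensor and subtract its reading, so that $|x_z|\le2$. Extend $\mathbf x$ to a 1-Lipschitz function on the cube with the same bound, and apply Austin's theorem. The conditional expectation is also 1-Lipschitz, so its $L_1$ distance from $\mathbf x$ on the sensors is at most $\alpha^2+2/q\le2\alpha^2$.

Rounding its values to multiples of $\alpha$ shows that $\mathbf x$ is within mean squared distance $O(\alpha^2)$ of a member of a fixed family $\mathcal H$. This family consists of at most $C(\alpha)N^p$ uniformly bounded functions.

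Use $\lfloor(k-1)/2\rfloor$ uniform samples to choose the $\mathbf g\in\mathcal H$ of least empirical squared error. By Hoeffding's inequality and a union bound, its expected mean squared distance from $\mathbf x$ is $O(\alpha^2+\sqrt{\log|\mathcal H|/k})$. For large $k$, this is $O(\alpha^2)$.

Predict $f(\mathbf g)$ plus the mean of $\mathbf x-\mathbf g$ over as many fresh uniform samples. The mean squared error is $O(\alpha^2/k)$. ■

## 6 Conclusions

We have given a polynomial-time algorithm for randomized sensor selection that applies to every metric and respects the budget on every run. For scalar readings, it is within $O(\sqrt{\log n})$ of the best adaptive algorithm. It is within a constant factor on low-dimensional and planar deployments.

Several questions remain. Theorem 5.2 rules out a constant factor for the root-mean-square error of weighted sums, but does not show that $\sqrt{\log n}$ is necessary. An efficient algorithm with nonlinear predictions might achieve a constant on every metric.

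Our constants are very large, and our weights may be negative. We have not evaluated the algorithm on data. It would be useful to obtain the same guarantees with a local search method and nonnegative weights.
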